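# Adaptive Quantization with a Shared Bit Budget: π/2 Is Optimal for Gaussian Noise, and 2 Suffices for Any Noise of Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $N$ sensors that observe an unknown scalar from a bounded interval in i.i.d. noise of known density and share a broadcast channel. In Gaussian noise, adaptive thresholds with one bit per sensor asymptotically give $\pi/2$ times the mean squared error (MSE) of the clairvoyant estimator. We ask what the same bandwidth achieves when sensors may speak repeatedly, in any order determined by the earlier bits. For every noise of finite Fisher information, we determine the exact asymptotic minimax MSE at every rate. In Gaussian noise, no protocol with $N$ bits improves on the factor $\pi/2$. For every noise of finite Fisher information, $N$ bits asymptotically come within a factor $2$ of the clairvoyant MSE. This constant cannot be lowered below $7/4$, and no constant suffices if each sensor is limited to a fixed number of bits. For log-concave noise of infinite Fisher information, and for finite-mean densities of bounded variation with a jump, $N$ bits let the fusion center synthesize $(1-o(1))N$ unquantized observations with vanishing error in total variation.**

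***Index Terms*— Adaptive quantization, distributed estimation, Fisher information, interactive protocols, variable-length coding.**

## I. Introduction

The nodes of a wireless sensor network usually share one channel, so the scarce resource is the total number of bits that they transmit. Most quantization schemes divide this total equally in advance, often at one bit per sensor. This leaves open how much of the resulting loss is forced by the bandwidth, and how much is due to the equal division.

We answer this question for the model

$$x_n=\theta+w_n,\qquad n=1,\ldots,N, \tag{1}$$

where $\theta\in[-U,U]$ and the $w_n$ are i.i.d. with a known density $f$. A *protocol with budget $B$* broadcasts at most $B$ bits, one at a time, to all sensors and to a fusion center (FC). The earlier bits and a common random seed, independent of the data, determine whether the protocol stops and who speaks next. In particular, silence and timing carry no additional information. The speaker's bit is any measurable function of its observation, the earlier bits and the seed. This is known as the blackboard model. We write

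$$M(N,B)=\inf\ \sup_{|\theta|\le U}E_\theta(\hat\theta-\theta)^2, \tag{2}$$

where the infimum is over protocols and estimators at the FC. All limits are taken with $f$ and $U$ fixed.

For Gaussian noise, a fixed threshold loses a factor $\pi/2$ when it equals $\theta$, and much more when it is far from $\theta$ [1], [2]. Fang and Li [3] let each sensor use as its threshold the maximum likelihood estimate formed from earlier broadcasts. They obtained the factor $\pi/2$ in the Cramér–Rao bound without knowledge of $\theta$. Kipnis and Duchi [4] proved that this factor is optimal when each sensor speaks once and sends one bit, and that one round of adaptation attains it. Their results cover a class of symmetric log-concave densities. Unknown scale is treated in [5], and order-optimal results for unknown noise laws are given in [6].

Less is known about a shared budget. The lower bounds in [7]–[9] give the order of the error. For Gaussian noise of variance $\sigma^2$, the best constant we know of bounds the Fisher information by $2\ln2/\sigma^2$ per bit [10]. At $B=N$, this does not exclude a protocol with no loss at all.

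In this paper, we determine $\lim NM(N,\lfloor RN\rfloor)$ for every rate $R>0$ and every noise of finite Fisher information. At $R=1$, the loss relative to unquantized data is exactly $\pi/2$ for Gaussian noise, and it is at most $2$ for every noise in this class. For two large classes of noise with infinite Fisher information, $N$ bits are asymptotically as informative as $(1-o(1))N$ unquantized observations, in the sense of Le Cam [11].

Several ingredients come from earlier work. The splitting of a transcript's Fisher information over sensors appears in [9], and the two-stage design in [4]. Quantizing the score is studied in [12], and selecting codewords by distortion plus length in [13]. Ziv [14] gave a distribution-free guarantee for quantization, but its additive overhead makes it uninformative for prefix codes of about one bit. Reserving long messages for informative observations is related to censoring [15].

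Section II shows the limits of fixed-length messages. Section III presents the protocol and the main results, and Section IV evaluates some examples. Proofs are in the appendices.

## II. Fixed-Length Approach

For absolutely continuous $f$, define the score $s=-f'(w)/f(w)$ and the Fisher information $I_f=Es^2$. Otherwise set $I_f=\infty$. When $I_f<\infty$, the clairvoyant benchmark is the MSE $1/(NI_f)$ of efficient estimation from unquantized data.

A *code* $Q$ is a measurable map from $\mathbb R$ to a finite prefix-free set of binary words. The preimages of the words are its *cells*. Its mean length and its Fisher information are

$$L(Q)=E|Q(w)|,\qquad I(Q)=E\big[(E[s\mid Q(w)])^2\big]. \tag{3}$$

The empty code sends nothing. Every other code has $L(Q)\ge1$.

For Gaussian noise, the sign of $w$ has $I(Q)=(2/\pi)I_f$, which is the origin of the factor $\pi/2$. Fixed-length messages offer no such guarantee for general noise.

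*Proposition 1:* For all positive integers $k$ and $K$, there is a smooth log-concave density with $I_f<\infty$ for which every protocol that sends at most $k$ bits from each sensor has worst-case MSE at least $(K-o(1))/(NI_f)$.

*Proof:* See Appendix A. ■

A related unbounded loss is known in hypothesis testing [16].

## III. Shared-Budget Approach

### A. Adaptive Variable-Length Quantization

Suppose that $I_f<\infty$. Choose finitely many codes $Q_i$ and fractions $\rho_i>0$ with $\sum_i\rho_i<1$.

First, $\lceil\sqrt N\rceil$ sensors each add independent standard Gaussian dither to their observation and broadcast the sign. A positive sign has probability $E\Phi(\theta+w)$, where $\Phi$ is the standard normal distribution function. Inverting this function on $[-U,U]$ gives a pilot estimate $\tilde\theta$ known to all.

Next, for each $i$, a fresh group of $\lceil\rho_iN\rceil$ sensors broadcasts $Q_i(x_n-\tilde\theta)$. Let $\psi_i(y)$ be the mean of $s$ over the cell of $Q_i$ containing $y$, taken as zero on cells of probability zero. The FC computes

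$$Y=\sum_i\frac{\rho_i}{\lceil\rho_iN\rceil}\sum_{n\in\text{group }i}\psi_i(x_n-\tilde\theta). \tag{4}$$

Given the pilot, $Y$ has mean $m(\theta-\tilde\theta)$, where $m(t)=\sum_i\rho_iE\psi_i(w+t)$. For a small fixed $r>0$, the FC finds the $\hat t\in[-r,r]$ that minimizes $|m(\hat t)-Y|$ and outputs $\tilde\theta+\hat t$. If the budget runs out first, it outputs $0$.

### B. Exact Performance Limit

Define

$$J(R)=\sup\Big\{\sum_i\rho_iI(Q_i):\ \rho_i\ge0,\ \sum_i\rho_i\le1,\ \sum_i\rho_iL(Q_i)\le R\Big\}, \tag{5}$$

where the sums are finite, and

$$\kappa(f)=\sup_{Q\text{ nonempty}}\frac{I(Q)}{I_f\,L(Q)}. \tag{6}$$

The function $J$ is concave and nondecreasing, and $J(R)\le\kappa(f)I_fR$. Equality holds for $R\le1$, because $\rho=R/L(Q)$ is then feasible for every nonempty $Q$.

*Proposition 2:* Let $I_f<\infty$. For all $N$ and $B$,

$$M(N,B)\ge\Big(\sqrt{NJ(B/N)}+1/U\Big)^{-2}. \tag{7}$$

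For every $R>0$,

$$\lim_{N\to\infty}N\,M(N,\lfloor RN\rfloor)=\frac1{J(R)}. \tag{8}$$

Moreover, $B\,M(N,B)\to1/(\kappa(f)I_f)$ as $B\to\infty$, uniformly in $N\ge B$.

*Proof:* See Appendix B. ■

The two-stage protocols above approach (8), so further interaction gives no first-order gain. When sensors are plentiful, one broadcast bit is worth exactly $\kappa(f)$ unquantized observations. We now evaluate this quantity for Gaussian noise and bound it in general.

*Proposition 3:* For Gaussian noise of variance $\sigma^2$, we have $\kappa(f)=2/\pi$. Hence, for any number $N\ge B$ of sensors,

$$M(N,B)=(1+o(1))\frac{\pi\sigma^2}{2B}\qquad\text{as }B\to\infty. \tag{9}$$

*Proof:* See Appendix C. ■

Thus the factor found in [3] is forced by the bandwidth itself.

*Proposition 4:* Every density with $I_f<\infty$ has $\kappa(f)\ge1/2$. Consequently,

$$\lim_{N\to\infty}N\,M(N,N)\le\frac2{I_f}. \tag{10}$$

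There is a log-concave density with $I_f<\infty$ for which this limit is at least $7/(4I_f)$.

*Proof:* See Appendix D. ■

No symmetry, unimodality or moment condition is needed for (10). The proof uses either the sign of the score or one explicit unary codebook, up to reflection and truncation. The unbounded loss in Proposition 1 therefore falls to a factor of at most $2$ once the sensors pool their bits.

### C. Noise with Infinite Fisher Information

For uniform, exponential or triangular noise, the clairvoyant error is of smaller order than $N^{-1/2}$, and its limit law need not be Gaussian. We therefore compare the experiments directly.

*Proposition 5:* Suppose that either

(i) $f$ is log-concave and $I_f=\infty$; or

(ii) $f$ has bounded variation and a jump, and $E|w|<\infty$.

Then there are integers $n_N$ with $n_N/N\to1$, and protocols with $N$ sensors and budget $N$, after which the FC can generate $x'_1,\ldots,x'_{n_N}$ such that

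$$\sup_{|\theta|\le U}d_{\rm TV}\big(\mathrm{Law}_\theta(x'_1,\ldots,x'_{n_N}),\ \mathrm{Law}_\theta(x_1,\ldots,x_{n_N})\big)\to0. \tag{11}$$

*Proof:* See Appendix E. ■

The FC can apply any clairvoyant estimator to the synthetic sample. It obtains the same rate of convergence in probability, the same limit law, and the same limiting risk for every uniformly bounded loss. We make no claim about the MSE constant in this case.

## IV. Numerical Results

Table I lists the asymptotic ratio of the best MSE to $1/(NI_f)$. The entries come from formulas, not simulations. For one bit per sensor, the ratio is $I_f/\sup I(Q)$ over two-cell codes, by the proof of Proposition 2 restricted to such codes.

**Table I. Loss factor relative to the clairvoyant estimator**

| Noise | One bit per sensor | $N$ shared bits |
|---|---|---|
| Laplace | $1$ | $1$ |
| Logistic | $4/3$ | $4/3$ |
| Gaussian | $\pi/2$ | $\pi/2$ |
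| Flat top, two exponential tails of mass $0.05$ each | $1.9$ | at most $1.1$ |
| Worst case with $I_f<\infty$ | $\infty$ | between $7/4$ and $2$ |

The Laplace score takes only two values. The logistic score is uniform, and its entries follow from (17) in Appendix D. For the flat-topped density, the score is $\pm c$ with probability $p=0.05$ each and zero otherwise. Two cells then retain at most the fraction $1/(2-2p)$ of $I_f$, whereas words of lengths $2,1,2$ retain all of it at mean length $1+2p$.

The exact worst-case factor in $[7/4,2]$ remains open.

## Appendix A
## Proof of Proposition 1

We first prove a bound for all protocols.

*Lemma 1:* Let $f$ be absolutely continuous with $f'$ integrable. Fix a protocol and $\theta$. Given the seed and all observations other than $x_n$, the string sent by sensor $n$ is a code $Q_n$ of $w_n$. If $\sum_nE_\theta I(Q_n)\le F$ for all $|\theta|\le U$, then every estimator has worst-case MSE at least $(\sqrt F+1/U)^{-2}$.

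*Proof:* Let $T$ be the transcript and $\xi$ the seed. Fix $\xi$ and the other observations $x_{-n}$. If two values of $x_n$ give different transcripts, the first differing bit is sent by sensor $n$. Its two strings then differ at a position present in both. Hence its strings are prefix-free, and its string and $T$ determine each other.

Let $s_n$ be the score of $w_n$, and put $a_n=E[s_n\mid T,\xi]$. For fixed $\xi$, the observation vectors that give a particular transcript form a product set. The observations therefore remain independent given $(T,\xi)$. For $n\ne j$, this gives

$$E[a_na_j\mid\xi]=E[s_ns_j\mid\xi]=0.$$

By conditional Jensen's inequality,

$$E\Big(\sum_na_n\Big)^2=\sum_nEa_n^2\le\sum_nE\big(E[s_n\mid T,\xi,x_{-n}]\big)^2=\sum_nEI(Q_n)\le F. \tag{12}$$

We may assume $|\hat\theta|\le U$. Let $\varepsilon^2$ be the worst-case MSE, and let $\mu(\theta)=E_\theta\hat\theta$. Since $f'$ is integrable, $\mu$ is continuously differentiable, and

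$$\mu'(\theta)=E\Big[\hat\theta\sum_ns_n\Big]=E\Big[(\hat\theta-\theta)\sum_na_n\Big]\le\varepsilon\sqrt F.$$

Also $|\mu(\theta)-\theta|\le\varepsilon$. Integrating over $[-U,U]$ gives $2U-2\varepsilon\le2U\varepsilon\sqrt F$, which is the claim. ■

We use two standard facts. Fisher information is lower semicontinuous under weak convergence [17, Sec. 4.4]. Convolution with $\mathcal N(0,\tau^2)$ makes it at most $\tau^{-2}$. Thus, if $I_f=\infty$, the smoothed density $f_\tau$ satisfies

$$I_{f_\tau}<\infty,\qquad I_{f_\tau}\to\infty\quad\text{as }\tau\to0. \tag{13}$$

Now take $f(x)=(1-|x|)_+$, for which $I_f=\infty$. If a set $C$ meets $[-1,1]$ in measure $\lambda$, then $|\int_Cf'|\le\lambda$ and $\int_Cf\ge\lambda^2/4$. Hence $(\int_Cf')^2\le4\int_Cf$. Averaging over translates and applying Jensen's inequality gives the same bound for $f_\tau$, which is smooth and log-concave.

Under $f_\tau$, each cell therefore contributes at most $4$ to $I(Q)$. A code with words of at most $k$ bits has at most $2^k$ cells, so Lemma 1 applies with $F=2^{k+2}N$. By (13), we can choose $\tau$ with $I_{f_\tau}\ge2^{k+2}K$. ■

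## Appendix B
## Proof of Proposition 2

The codes in Lemma 1 satisfy $I(Q_n)\le J(L(Q_n))$ and $\sum_nEL(Q_n)\le B$. Since $J$ is concave and nondecreasing, we may take $F=NJ(B/N)$. This proves (7).

For the upper bound, fix a mixture with

$$\sum_i\rho_i<1,\qquad \sum_i\rho_iL(Q_i)<R,\qquad J_0=\sum_i\rho_iI(Q_i)>0.$$

Such values $J_0$ approach $J(R)$, which is positive because the sign of $s$ has positive information. Run the protocol of Section III-A, and put $t=\theta-\tilde\theta$.

The function $E\Phi(\theta+w)$ has a positive continuous derivative. By Hoeffding's inequality, $P(|t|>r)\le2e^{-c\sqrt N}$ uniformly in $\theta$, for some $c>0$ depending on $r$.

The $\psi_i$ and the word lengths are bounded, and translation is continuous in $L^1$. Hence $m$ is continuously differentiable, with

$$m'(0)=\sum_i\rho_iE[\psi_i(w)s]=J_0.$$

For the same reason, $v(t)=\sum_i\rho_i\operatorname{Var}\psi_i(w+t)$ is continuous with $v(0)=J_0$, and the rate $\sum_i\rho_iE|Q_i(w+t)|$ is continuous. Choose $r$ so small that, on $[-r,r]$, we have $m'>0$ and this rate is below $R$.

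Given a pilot with $|t|\le r$, Hoeffding's inequality shows that the budget runs out with exponentially small probability. If it does not run out, then $|\hat t-t|\le|Y-m(t)|/\min_{[-r,r]}m'$. The conditional variance of $Y$ is at most $v(t)/N$. The error is always bounded, so the exceptional events contribute $o(1/N)$. Therefore

$$\limsup_{N\to\infty}N\,M(N,\lfloor RN\rfloor)\le\frac{\max_{[-r,r]}v}{(\min_{[-r,r]}m')^2}.$$

Letting $r\to0$ and then $J_0\to J(R)$ proves (8).

The last assertion follows from (7), the bound $NJ(B/N)\le\kappa(f)I_fB$, and $M(N,B)\le M(B,B)$ for $N\ge B$. ■

## Appendix C
## Proof of Proposition 3

Take $\sigma=1$, so that $s$ is standard normal with density $\phi$. The sign code has $L=1$ and $I=2/\pi$. We show that every nonempty code has $I\le2L/\pi$.

Suppose first that the code has two words of length one, and hence no others. If one cell has probability $\Phi(u)$, the integral of $s$ over it is at most $\phi(u)$ in absolute value, the extreme cases being half-lines. Thus

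$$I\le\frac{\phi(u)^2}{\Phi(u)(1-\Phi(u))}\le\frac2\pi.$$

The last step uses $(2\Phi(u)-1)^2\le1-e^{-u^2}$, which compares the Gaussian measure of a square with that of its circumscribed disc.

Otherwise at most one word has length one. Let $p$ be its probability, with $p=0$ if there is no such word. Then $L\ge2-p$. If $p=1$, then $I=0$, so assume $p<1$. Define $u\ge0$ by $P(|s|\le u)=p$, and put $q(u)=1-p$.

For every $c$, the variable $|s-c|$ is stochastically at least $|s|$. A cell of probability $p$ therefore contributes at least $\int_{-u}^uz^2\phi(z)\,dz$ to $E(s-E[s\mid Q])^2=1-I$. It follows that $I\le q(u)+2u\phi(u)$, and so

$$I-\frac2\pi L\le\Big(1-\frac2\pi\Big)q(u)+2u\phi(u)-\frac2\pi. \tag{14}$$

The right side has derivative $2\phi(u)(2/\pi-u^2)$, so it is largest at $u=\sqrt{2/\pi}$. There its first two terms are below $0.155$ and $0.464$, while $2/\pi>0.636$. It is therefore negative. Hence $\kappa(f)=2/\pi$, and (9) follows from Proposition 2. ■

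## Appendix D
## Proof of Proposition 4

*1) The bound $\kappa\ge1/2$.* Rescale so that $Es^2=1$. If $E|s|\ge1/\sqrt2$, the sign of $s$ has $L=1$ and, by the Cauchy–Schwarz inequality, $I\ge(E|s|)^2\ge1/2$.

Assume now that $E|s|<1/\sqrt2$. Consider the following points $c$ with word lengths $\ell$, for $k=0,1,\ldots$:

$$(c,\ell)=(-0.24-1.6k,\ 2k+1),\qquad (c,\ell)=(1.1+1.6k,\ 2k+2). \tag{15}$$

Each positive length occurs once, so the words $0,10,110,\ldots$ realize these lengths. Let $\Lambda(y)$ be the minimum of $(y-c)^2+\ell/2$ over (15). We claim that

$$\tfrac12\big[\Lambda(t)+\Lambda(-t)\big]\le0.5576+0.625\,t\qquad(t\ge0). \tag{16}$$

For $t\le0.625$, use the point $-0.24$ in both terms. This gives the bound $t^2+0.5576$, which suffices.

For $t\ge0.625$, let $d_1$ and $d_2$ be the distances from $t$ to the lattices $0.5525+1.6\mathbb Z$ and $1.4125+1.6\mathbb Z$. In both lattices the nearest point has nonnegative index. The identity $z^2=(z-\frac5{16})^2+\frac58z-\frac{25}{256}$ then gives

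$$\begin{aligned}\Lambda(-t)&\le d_1^2+0.625\,t+0.35-\tfrac{25}{256},\\ \Lambda(t)&\le d_2^2+0.625\,t+0.3125-\tfrac{25}{256}.\end{aligned}$$

The function $d_1^2+d_2^2$ is convex between consecutive points at which one distance equals $0.8$. At each such point the other distance is $0.06$. Hence $d_1^2+d_2^2\le0.6436$, and the left side of (16) is at most $0.5554+0.625\,t$. This proves (16).

It follows that, for at least one choice of sign,

$$E\Lambda(\pm s)\le0.5576+0.625/\sqrt2<0.9996.$$

By dominated convergence, the expectation stays below $1$ when (15) is truncated to a sufficiently long finite list. Let $Q$ send the word of the minimizing point $c$ in this list. Then $E(\pm s-c)^2+L(Q)/2<1$. Since conditional means minimize squared error,

$$I(Q)\ge1-E(\pm s-c)^2>L(Q)/2.$$

Thus $\kappa(f)\ge1/2$, and (10) follows from Proposition 2.

*2) Uniform scores.* If $s$ is uniform, a cell of probability $p$ leaves at least the fraction $p^3$ of the variance unexplained, with equality for an interval. Every nonempty code with cell probabilities $p_j$ therefore satisfies

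$$\frac{I(Q)}{Es^2}\le1-\sum_jp_j^3\le\frac34L(Q). \tag{17}$$

For two words of length one, the second inequality is $p^3+(1-p)^3\ge1/4$. Otherwise it follows from $1-p^3\le\frac34(2-p)$, where $p$ is the probability of the word of length one, if there is one. The sign code attains equality.

*3) A density with $\kappa\le4/7$.* Let $s$ be uniform on $[-3/2,3/2]$ with probability $1-\delta$. Let it equal $\pm1/(2\sqrt\delta)$ with probability $\delta/2$ each. Then $Es^2=1-3\delta/4$.

This law is the score law of a log-concave density. Indeed, let $a$ be its quantile function and $g(u)=-\int_0^ua$. The function $g$ is Lipschitz, positive on $(0,1)$ and zero at both ends. The solution of $H'=g(H)$, $H(0)=1/2$, is a distribution function whose density has the nondecreasing score $a(H(w))$.

Suppose that, along a sequence $\delta\to0$, there are codes with $I>\frac47I_fL$. Then $L<7/4$, so words of length one have total probability above $1/4$. Pass to a subsequence on which the numbers of words of lengths one and two are constant and their probabilities converge.

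Suppose first that the lengths are $(1,1)$ or $(1,2,2)$, and that all limiting probabilities are positive. The two atoms change the integral of $s$ over each cell by $O(\sqrt\delta)$, so they change $I$ by $o(1)$. The uniform part has variance $3/4$, and (17) gives $I\le\frac9{16}L+o(1)$. This is a contradiction, since $9/16<4/7$.

In every other case, exactly one word of length one and at most one word of length two have positive limiting probability. Call these limits $p$ and $q$, with $q=0$ if there is no such word. The unexplained variance of the uniform part gives

$$I\le1-\tfrac34(p^3+q^3)+o(1),\qquad L\ge3-2p-q-o(1).$$

Bound the cubes below by their tangents at $p=5/8$ and $q=3/8$. Since $p+q\le1$,

$$\tfrac34(p^3+q^3)+\tfrac47(3-2p-q)\ge1.268-0.264\,p-0.256\,q\ge1.004.$$

Thus $I\le\frac47L-0.004+o(1)$, again a contradiction. Hence $\kappa\le4/7$ for all small $\delta$. ■

## Appendix E
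## Proof of Proposition 5

Fix $\eta\in(0,1/2)$. We prove (11) for a sample of size $n=\lfloor(1-2\eta)N\rfloor$. Letting $\eta\to0$ sufficiently slowly then gives the proposition. In both cases $f$ has a finite mean and finite total variation $V$. We use its right-continuous version.

*1) The pilot.* Using at most $\eta N$ sensors and bits, we construct $\tilde\theta$ with $P(|\tilde\theta-\theta|>r)\to0$ uniformly in $\theta$, where $r=o(N^{-1/2})$.

In case (i), let the sensors add $\mathcal N(0,\tau^2)$ dither. By (10), they can attain MSE at most $(2+o(1))/(\eta NI_{f_\tau})$. By (13), the best pilot therefore has MSE $o(1/N)$, and Chebyshev's inequality gives a suitable $r$. Put $q=(rN^{-1/2})^{1/2}$.

In case (ii), let $x_0$ be a jump point and $a=N^{-0.4}$. Half of the pilot sensors send dithered signs. These give an estimate $\theta_1$ within $a$ of $\theta$ with probability tending to one. The other half report whether $|x_j-\theta_1-x_0|\le2a$. For $z=\theta-\theta_1\in[-a,a]$, this event has probability $O(a)$. The derivative of this probability in $z$ is, almost everywhere,

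$$f(x_0-2a-z)-f(x_0+2a-z),$$

which tends uniformly to $f(x_0-)-f(x_0+)\ne0$. Inversion gives conditional MSE $O(a/N)$. We may thus take $r=N^{-0.6}$, and we put $q=N^{-0.55}$.

In both cases $r/q\to0$ and $Nq^2\to0$. From now on, condition on a pilot with $|t|\le r$, where $t=\theta-\tilde\theta$. A fresh residual $y=x-\tilde\theta$ has density $f(y-t)$.

*2) The cells.* Let $f^*(y)$ and $\omega(y)$ be the supremum and the oscillation of $f$ on $[y-r,y+r]$. Then $\int\omega\le2rV$. For the set $A_u=\{y:\omega(y)\ge uf^*(y)\}$, we get

$$P(y\in A_u)\le\int_{A_u}f^*\le2rV/u. \tag{18}$$

We choose an exceptional set $A$ and partition its complement into cells $C_k$ with the following property. On each cell, and for every $|t|\le r$, the function $\lambda_t(y)=\ln[f(y-t)/f(y)]$ has oscillation at most $4q$.

In case (ii), take $A=A_q$, and let its complement be the single cell $C_0$. There $|\lambda_t|\le-\ln(1-q)\le2q$ for large $N$.

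In case (i), take $A=A_{1/2}$. Outside $A$, the convex function $G=-\ln f$ is finite on $[y-r,y+r]$. Put

$$h(y)=G(y+r)-G(y-r),\qquad C_k=\{y\notin A:\ k-\tfrac12\le h(y)/q<k+\tfrac12\}.$$

For $y<y'$ in the same cell, monotonicity of $G'$ gives

$$|\lambda_t(y')-\lambda_t(y)|\le\int_{-r}^r\big[G'(y'+u)-G'(y+u)\big]du=h(y')-h(y)\le q.$$

Outside $A$ we have $|h|\le2\omega/f^*\le1$, so there are finitely many cells. On $C_k$ we have $|k|\le2|h|/q$. The cell index of a residual therefore satisfies

$$E\big[|k|\,;\,y\notin A\big]\le\frac4q\int\omega\le\frac{8rV}q\to0. \tag{19}$$

*3) The messages.* Each of $n$ fresh sensors encodes its residual as follows.

- In $C_0$, it sends $0$.
- In $C_k$ with $k\ne0$, it sends $10$, the sign of $k$, and $|k|$ in unary. This takes at most $1+3|k|$ bits.
- In $A$, it sends $11$ and $O(\log N)$ further bits. These identify the interval $D_j$ containing $y$ in a partition of $[-N^2,N^2)$ into intervals of length $N^{-2}$, or report that $y$ is out of range.

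By (18), $P(y\in A)\log N\to0$ in both cases. Together with (19), this shows that the mean message length is $1+o(1)$. By Markov's inequality, the bits beyond the first in each message total at most $\eta N$ with probability tending to one. On that event the whole protocol uses at most $N$ bits. Otherwise it stops at the budget, and the FC outputs an arbitrary sample.

*4) The synthetic sample.* For a message $C_k$, the FC draws $y'$ from $f$ conditioned on $C_k$. For a message $D_j$, it draws $y'$ uniformly from $A\cap D_j$. For an out-of-range message, it uses any fixed density. It then outputs $x'=\tilde\theta+y'$.

Ignore the budget for the moment. Let $p$ and $p'$ be the densities of $y$ and $y'$. The squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ is at most the sum of the contributions of the possible messages.

- On each $C_k$, the ratio $p/p'$ lies in $[e^{-4q},e^{4q}]$. These cells contribute $O(q^2)$ in total.
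- On $A\cap D_j$, the density $p$ is replaced by its average. The total $L^1$ error is at most $VN^{-2}$, and this bounds the contribution.
- The out-of-range message has probability $O(N^{-2})$ because $E|w|<\infty$. It contributes at most twice this probability.

The squared distance is therefore $O(q^2+N^{-2})=o(1/N)$, uniformly in $|t|\le r$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. The synthetic and true samples are thus at total variation distance $o(1)$. Adding the probabilities of a bad pilot and of an exhausted budget proves (11). ■
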